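\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Ls}{\mathbb{L}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\os}{o_*(1)}
\newcommand{\Enc}{\mathrm{Enc}}

\title{Tight Bounds and Linear-Time List Decoding for Non-Adaptive Group Testing
when Only the Average Error Rates of Each Test Size Are Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-adaptive group testing looks for $d$ defective items among $N$ items by testing pools that are all chosen in advance. In biological screening, larger pools are less reliable, and analyses of this dilution effect usually assume independent errors. In this work, \emph{the outcome may be an arbitrary function of the items in the pool}, fixed before the pools are drawn. We assume only bounds $\theta_0(m/M)$ and $\theta_1(m/M)$ on the \emph{average} false positive and false negative rates of pools of each size $m$. The bounds satisfy mild regularity conditions and become uninformative for $m\gg M$. The decoder outputs a list of items to be confirmed individually. For $d,M\to\infty$ and $dM/N\to0$, we determine the least total number of tests that finds an expected fraction $\rho$ of the defective items. It is $(c(\rho)+o(1))(N/M)\ln M$, with an explicit $c(\rho)$, if $\rho<\rho^*=1-\inf\theta_1/(1-\theta_0)$, and it is $\Omega(N)$ if $\rho>\rho^*$. If the false negative bound holds separately for each nonempty set of defective items, dependent noise costs asymptotically no more than independent noise, also when $dM/N$ tends to a positive constant. Both optimal constants are approached by nonrandom matrices applied after one random shuffle of the items, with decoding time linear in the number of tests.
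\end{abstract}

\section{Introduction}

Dorfman~\cite{dorfman} observed that a rare infection can be screened cheaply by testing mixtures of blood samples. In the abstract version of his problem, $d$ out of $N$ \emph{items} are \emph{defective}. A \emph{test} is performed on a \emph{pool} of items and should be positive if and only if (iff) the pool contains a defective item. One wants to find the defective items with a small number $t$ of tests and a short decoding time. See~\cite{ajs} for a survey.

\subsection{Background}

In \emph{non-adaptive group testing} (NAGT), all pools are fixed before any outcome is seen. Real outcomes contain \emph{false positives} and \emph{false negatives}, and their rates change with the number of items in the pool. Bui, Kojima, Kuribayashi, and Echizen~\cite{bui} studied NAGT under such noise. They attributed the errors to biochemical interaction and stressed that no explicit formula for the noise is available. Their scheme repeats each test and takes a majority vote. It identifies all defective items with probability $1-\delta$, using $t=O(d^2\log^3N\cdot\log(d\log N/\delta))$ tests and $O(t)$ time.

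That scheme needs independent errors, as does most of the theory of random noise in group testing. An error caused by the contents of a pool is not of this kind. A weak specimen, an inhibitor, or two cross-reacting specimens can give the same wrong outcome in every repetition, and in overlapping pools as well. What a laboratory can measure is the average error rate for each pool size. We ask what can be guaranteed from these averages alone, and with how many tests.

\subsection{Our contribution}

We let the probability of a positive outcome be any function of the pool. The function is unknown and does not depend on the random choices of the tester. Pools of size $m$ have average error rates at most $\theta_0(m/M)$ and $\theta_1(m/M)$, where $M$ is the scale of the dilution. The fixed functions $\theta_0,\theta_1$ are positive and left-continuous, with $\inf\theta_0>0$ and $\theta_0+\theta_1\le1$. We assume $M\to\infty$, $N/M\to\infty$, and $dM/N\to\lambda<\infty$. The case $\lambda=0$ is the one in which dilution, rather than prevalence, limits the pool size.

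The decoder outputs a list that contains, in expectation, a fraction $\rho$ of the defective items. The \emph{cost} is the number of tests plus the length of the list. Put $\tau=(N/M)\ln M$ and $\rho^*=1-\inf\theta_1/(1-\theta_0)$. In the first two results we assume that $d\to\infty$ and that $\theta_1(u)/(1-\theta_0(u))\to1$ as $u\to\infty$.

\begin{enumerate}
\item For $\lambda=0$ and $0<\rho<\rho^*$, the optimal cost is $(c(\rho)+o(1))\tau$, where $c(\rho)$ is given by Eq.~\eqref{eq:c} (Theorem~\ref{thm:av}). The lower bound holds for all non-adaptive schemes, with any mixture of pool sizes.

\item For every $\lambda$, the optimal cost is $\Theta(\tau)$ if $0<\rho<\rho^*$ and $\Theta(N)$ if $\rho^*<\rho\le1$. This remains true if the pools are chosen adaptively (Theorem~\ref{thm:order}).

\item Suppose that the false negative bound holds for each nonempty set of defective items, on average over the non-defective items pooled with it. Then, for every $\lambda$ and $0<\rho<1$, the leading constant of the optimal cost is the same as for independent noise (Theorem~\ref{thm:un}). For constant error rates and $\lambda>0$, it is given by the Shannon capacity.
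\end{enumerate}

The constants in the first and third results are approached by nonrandom matrices applied after one random shuffle of the items. The decoding time is $O(t)$ and the list has $O(N/M)$ items.

The scheme for the first result tests some items much more often than others. This is necessary. If $\lambda=0$ and the error rates are constant up to size $M$ and uninformative beyond it, then $c(\rho)$ grows like $(\rho^*-\rho)^{-1}$ near $\rho^*$. For matrices of constant row and column weight, the coefficient of $\tau$ grows at least like $(\rho^*-\rho)^{-2}$ (Corollary~\ref{cor:step}).

All results are asymptotic, and the constants hidden in the decoding time and the list size are large.

\subsection{Paper organization}

Section~\ref{sec:related} reviews earlier work and three standard tools. Section~\ref{sec:setup} defines the models. Section~\ref{sec:scheme} describes and analyzes the scheme. The theorems are proved in Section~\ref{sec:main} and evaluated in Section~\ref{sec:eval}. Section~\ref{sec:concl} concludes.

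\section{Related works}
\label{sec:related}

\subsection{Independent noise}

The closest result on the number of tests is due to Coja-Oghlan \emph{et al.}~\cite{coja}. For $d\approx N^\alpha$ with $0<\alpha<1$, and independent noise from a fixed channel of capacity $\mathrm{Cap}$, they showed that $(1+o(1))d\ln(N/d)/\mathrm{Cap}$ tests are necessary and sufficient for recovery with $o(d)$ errors. Their decoder runs in time polynomial in $N$.

Dilution was considered by Hwang~\cite{hwang}. Information-theoretic limits for independent size-dependent noise were obtained by Kaspi, Shayevitz, and Javidi~\cite{kaspi} for one target, and by Zhou, Bai, and Hero~\cite{zhou} for several targets. Cheng, Jaggi, and Zhou~\cite{cheng} let the outcome depend on the number of defective items in the pool. Li \emph{et al.}~\cite{li} analyzed a specific physical model with a detection limit.

\subsection{Adversarial noise}

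Cheraghchi~\cite{cheraghchi} allowed an adversary who knows the matrix to flip outcomes. He obtained lists of size $O(d)$ with $O(d\log N)$ tests. He also showed that a short list containing all defective items can tolerate false negatives in only an $O(1/d)$ fraction of the tests. Our adversary controls a constant fraction of all pools but does not know the shuffle. In this respect it resembles the adversaries of Lipton~\cite{lipton} for codes, and of Goldreich and Levin~\cite{gl} and Feldman~\cite{feldman} for learning parities. We know of no earlier bounds for group testing in the models below.

\subsection{Decoding complexity}

Linear-time decoding under independent noise is achieved in~\cite{cai,lee,bui} by splitting the items into groups and isolating single defective items. These schemes do not attain the optimal constant. We also split the items into groups, and we borrow the following ideas. The code is concatenated in the manner of Forney~\cite{forney}. Its pieces are linked by short tags, as in the scheme of Guruswami and Wang~\cite{gacha}. The inner decoder uses empirical mutual information~\cite{ck} and decodes a subset of the defective items, as is done for interfering users in~\cite{motahari}. Spreading a budget at random against an opponent who is constrained only on average is familiar from General Lotto games~\cite{hart}.

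\subsection{Known tools}

The first tool is the existence of high-rate codes with linear-time decoding.

\begin{lemma}[\cite{ss,gi}]
\label{lem:code}
For every $\epsilon>0$ there is $\delta_0>0$ such that the following holds for all large $\kappa$. There is a map $\Enc$ from $\kappa$ bits to at most $(1+\epsilon)\kappa$ bits, constructed and evaluated deterministically in time $\mathrm{poly}(\kappa)$, such that $x$ can be recovered in time $O(\kappa)$ from any word within Hamming distance $\delta_0\kappa$ of $\Enc(x)$.
\end{lemma}

The next two lemmas are also standard, and their proofs are in Appendix~\ref{app}. Lemma~\ref{lem:fano} is a list version of Fano's inequality; compare~\cite{sc}.

\begin{lemma}
\label{lem:cov}
Let $f$ map the $m$-subsets of an $N'$-set to $[0,1]$, where $1\le m\le N'/2$. Let $(P,P')$ be uniform among the pairs of $m$-subsets with $|P\cap P'|=m_0$. Then
\[
\mathrm{Cov}(f(P),f(P'))\le \frac{m_0}{m}+\frac{m}{N'-m}.
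\]
\end{lemma}

\begin{lemma}
\label{lem:fano}
Let $\Hs$ be a uniformly random $k$-subset of an $N'$-set, where $k\le N'/2$. Let $\Ls$ be a random subset with at most $\ell$ elements, where $1\le\ell\le N'$. Then
$I(\Hs;\Ls)\ge\E|\Hs\cap\Ls|\cdot\ln(N'/\ell)-3k$.
\end{lemma}

\section{Problem setup}
\label{sec:setup}

\subsection{Notations}

\begin{itemize}
\item $[N]=\{1,\dots,N\}$ is the set of items and $\G$ is the defective set, with $|\G|=d\ge1$.
\item Entropy and mutual information are in nats. $H_2$ is the binary entropy function, and $x_+=\max(x,0)$.
\item $D(s\|q)=s\ln\frac sq+(1-s)\ln\frac{1-s}{1-q}$. We set $D_+(s\|q)=D(s\|q)$ if $s\ge q$, and $D_+(s\|q)=0$ otherwise. The function $D_+$ is continuous on $[0,1]\times(0,1)$, convex and nondecreasing in $s$, and nonincreasing in $q$.
\item $d$ and $M$ are functions of $N$. Throughout the paper,
\begin{equation}
\label{eq:regime}
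M\to\infty,\qquad N/M\to\infty,\qquad dM/N\to\lambda\in[0,\infty).
\end{equation}
We write $\tau=(N/M)\ln M$. Both $d$ and $\tau$ are $o(N)$.
\end{itemize}

\subsection{Existing models}

In the usual model, a test is positive with probability $\theta_0$ if its pool contains no defective item, and with probability $1-\theta_1$ otherwise. In the dilution type 2 model of~\cite{bui}, these probabilities vary with the size of the pool. In both cases the error probabilities apply to \emph{every} pool, and all tests, including repetitions, are independent.

\subsection{Proposed models}

An \emph{assay} is any function $F:2^{[N]}\to[0,1]$. A test on pool $P$ is positive with probability $F(P)$, and tests are independent given $F$. Since $F$ may take only the values $0$ and $1$, this allows errors that are completely determined by the contents of the pool. An \emph{instance} is a pair $(\G,F)$. For $T\subseteq\G$ and $|T|\le m\le N-d$, let $\bar F_m(T)$ be the mean of $F(P)$ over the pools with $|P|=m$ and $P\cap\G=T$.

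A \emph{profile} is a pair of left-continuous functions $\theta_0,\theta_1:(0,\infty)\to(0,1)$ with $\theta_0+\theta_1\le1$ and $\theta_{\min}:=\inf\theta_0>0$. It does not depend on $N$. Put
\[
\gamma(u)=1-\frac{\theta_1(u)}{1-\theta_0(u)},\qquad\rho^*=\sup_{u>0}\gamma(u).
\]
Note that
\begin{equation}
\label{eq:gamma}
x+(1-x)\theta_0(u)\ge1-\theta_1(u)\quad\text{iff}\quad x\ge\gamma(u).
\end{equation}
The profile is \emph{fading} if $\gamma(u)\to0$ as $u\to\infty$, however slowly.

\subsubsection{Average dilution model}

An instance belongs to the \emph{average model} if, for $1\le m\le N-d$,
\begin{equation}
\label{eq:av}
\bar F_m(\emptyset)\le\theta_0(m/M),\qquad
\frac1d\sum_{j\in\G}\bar F_m(\{j\})\ge1-\theta_1(m/M).
\end{equation}
These are the rates measured by testing random pools with no defective item and with one defective item. Nothing is assumed about pools with two or more defective items.

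\subsubsection{Uniform dilution model}

An instance belongs to the \emph{uniform model} if, for $1\le m\le N-d$ and all $T\subseteq\G$ with $1\le|T|\le m$,
\begin{equation}
\label{eq:un}
\bar F_m(\emptyset)\le\theta_0(m/M),\qquad\bar F_m(T)\ge1-\theta_1(m/M).
\end{equation}
This is a special case of the average model. It contains independent noise, and it still allows arbitrary dependence on the non-defective items.

\subsubsection{Cost and recall}

A \emph{scheme} consists of $t$ possibly random pools, i.e., the rows of a $t\times N$ measurement matrix, and a decoder that maps every outcome vector to a list $\Ls$ of at most $\ell$ items. It may depend on $N,d,M$ and the profile, but not on the instance. Its \emph{cost} is $t+\ell$, as if each listed item were confirmed by one reference test. Its \emph{recall} is the infimum of $\E|\Ls\cap\G|/d$ over the instances of the model. Let $t_{\rm av}(\rho)$ and $t_{\rm un}(\rho)$ be the least cost of recall at least $\rho$ in the two models. Schemes are non-adaptive unless stated otherwise. An \emph{adaptive} scheme chooses each of its $t$ pools after seeing the earlier outcomes, and then outputs its list.

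We call a sequence of schemes \emph{efficient} if it has three properties.
\begin{enumerate}[(i)]
\item The items are assigned to the columns by one uniformly random permutation. Apart from this shuffle, each entry of the matrix is computed deterministically in time $\mathrm{poly}(\log N)$.
\item $\ell=O(N/M)$.
\item Decoding takes time $O(t)$ on a word RAM, given the stored shuffle and code.
\end{enumerate}

\subsubsection{The two constants}

For $u>0$ and $r\ge0$, define
\[
\sigma_u(r)=\max\{s\in[0,1]:\ r\,u\,D_+(s\|\theta_0(u))\le1\}.
\]
This function of $r$ is continuous and nonincreasing, exceeds $\theta_0(u)$, and has $\sigma_u(0)=1$. We set $\sigma_u(\infty)=\theta_0(u)$. Informally, $r\tau$ evenly spread tests of size $uM$ find the items whose pools are positive at a rate above $\sigma_u(r)$.

Consider finitely many sizes $u_i>0$, weights $w_i>0$, a real number $a$, and the function $\psi(r)=\sum_iw_i\sigma_{u_i}(r)-a$. We call $\psi$ \emph{admissible for $\rho$} if
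\[
\psi(0)\le1\qquad\text{and}\qquad\sum_iw_i(1-\theta_1(u_i))-a\ge\rho .
\]
The constant for the average model is
\begin{equation}
\label{eq:c}
c(\rho)=\inf\left\{\int_0^\infty\psi(r)_+\,dr:\ \psi\text{ is admissible for }\rho\right\}.
\end{equation}

\begin{lemma}
\label{lem:c}
The function $c$ is finite and continuous on $(0,\rho^*)$.
\end{lemma}

\begin{proof}
For $\theta_0(u)\le z<1$, Fubini's theorem gives
\begin{equation}
\label{eq:layer}
\int_0^\infty(\sigma_u(r)-z)_+\,dr=\int_z^1\frac{ds}{u\,D(s\|\theta_0(u))},
\end{equation}
which is finite iff $z>\theta_0(u)$. If $\rho<\rho^*$, there are $u$ and $z\in(\theta_0(u),1)$ with $1-\theta_1(u)/(1-z)\ge\rho$. Then $(\sigma_u-z)/(1-z)$ is admissible, so $c(\rho)<\infty$. The constraints are linear and the integral is convex in $\psi$. Hence $c$ is convex, and therefore continuous.
\end{proof}

Let $I_u(x)$ be the mutual information of the binary channel with false positive rate $\theta_0(u)$ and false negative rate $\theta_1(u)$ when the input is $1$ with probability $x$. The constant for the uniform model is
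\begin{equation}
\label{eq:C}
C=\sup_{u>0}C(u),\qquad
C(u)=\begin{cases}
u\,D(1-\theta_1(u)\|\theta_0(u))&\text{if }\lambda=0,\\
I_u(1-e^{-\lambda u})/\lambda&\text{if }\lambda>0.
\end{cases}
\end{equation}

\section{Proposed scheme}
\label{sec:scheme}

\subsection{Overview}

The shuffled items are divided into blocks of about $KM$ items, where $K$ is a large constant. Every pool lies in one block. Each pool is uniformly random, and two typical pools share only an $O(1/K)$ fraction of their items. By Lemma~\ref{lem:cov}, the tests of a block therefore see nearly the averages $\bar F_m$, whatever $F$ is.

The position of an item in its block is encoded and cut into pieces of constant length. Each piece is sent through a constant number of tests, called a \emph{segment}. Non-defective items can influence the outcomes, so the inner decoder must return few candidates for \emph{every} outcome vector. Tags then link the candidates of different segments.

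\subsection{Encoding procedure}

Fix $0<\epsilon<1$, sizes $u_1,\dots,u_v>0$, and a finite set of \emph{plans}. A plan is a vector $\mathbf r=(r_1,\dots,r_v)$ of nonnegative numbers, and $|\mathbf r|=\sum_ir_i$. Let $K$ and $b$ be large integers, and put
\[
\Omega=[b]\times\{0,1\}^b,\quad Q=|\Omega|=b2^b,\quad n'=\lfloor KM/Q\rfloor,\quad n=Qn',\quad k_0=\lceil2\lambda K\rceil+1 .
\]

\emph{Blocks.} Shuffle the items and form $\lfloor N/n\rfloor$ blocks of $n$ positions. Each block is given a plan. The $o(N)$ remaining items and the blocks with plan $\mathbf 0$ are not tested. The positions of a block are labeled by the triples
\[
(x,\alpha,\mathbf z)\in\{0,\dots,n'-1\}\times[b]\times\{0,1\}^b .
\]
We call $\alpha$ the \emph{tag}.

\emph{Inner matrices.} Choose rational numbers $p_i\in[u_i/(K+2),\,u_i/(K+1)]$. For plan $\mathbf r$, consider a random matrix $\mathcal B$ with columns indexed by $\Omega$ and with
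\[
h_i=\lceil(1+3\epsilon)r_iK\ln Q\rceil
\]
rows of \emph{type} $i$, for each $i$. Its entries are independent, and those in a row of type $i$ equal $1$ with probability $p_i$. Let $h=\sum_ih_i$. The size of $\mathcal B$ does not depend on $N$, and its distribution is rational. So there is a fixed sequence $\mathcal B^0,\dots,\mathcal B^{W-1}$ in which every matrix occurs with frequency equal to its probability.

\emph{Outer code.} Apply Lemma~\ref{lem:code} with $\kappa=\lceil\log_2n'\rceil$. Pad $\Enc(x)$ with zeros and cut it into pieces $\Enc(x)_1,\dots,\Enc(x)_L$ of $b$ bits, where $L$ is the least multiple of $W$ that suffices. In segment $l\in[L]$, position $(x,\alpha,\mathbf z)$ has the \emph{symbol}
\[
(\alpha,\ \Enc(x)_l\oplus\mathbf z)\in\Omega .
\]
Let $V_\omega$ be the set of items with symbol $\omega$ in a given segment. Because of the mask $\mathbf z$, every \emph{class} $V_\omega$ has exactly $n'$ items.

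\emph{Tests.} In segment $l$, each row of $\mathcal B^{\,l\bmod W}$ gives one test. Its pool is the union of the classes $V_\omega$ for which the row has a $1$ in column $\omega$.

\medskip
We first choose $K$ large, then $b$, and then let $N$ grow. We write $\os$ for a quantity bounded in absolute value by some $e(K,b,N)$ with
\[
\lim_{K\to\infty}\limsup_{b\to\infty}\limsup_{N\to\infty}e(K,b,N)=0,
\]
uniformly over the instances and the items and sets involved. An event holds \emph{typically} if its probability is $1-\os$. By Markov's inequality, a nonnegative random variable with mean $\os$ is typically $\os$.

Since $\ln Q\sim b\ln2$, a block uses $Lh\le((1+\epsilon)(1+3\epsilon)|\mathbf r|+\os)K\ln M$ tests. If $\bar r$ is the mean of $|\mathbf r|$ over the blocks, then
\begin{equation}
\label{eq:t}
t\le\big((1+\epsilon)(1+3\epsilon)\bar r+\os\big)\tau .
\end{equation}

\subsection{Decoding procedure}

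Consider a segment with matrix $\mathcal B$ and outcomes $\mathbf y\in\{0,1\}^h$. For $A\subseteq\Omega$, group the rows by their type and their entries in the columns $A$. Define
\[
\hat H(A)=\sum_{\text{groups}}(\text{size of the group})\cdot H_2(\text{fraction of positive outcomes in the group}).
\]
We call $A$ \emph{stable} if $|A|\le k_0$ and
\begin{equation}
\label{eq:stable}
\hat H(A\setminus B)-\hat H(A)\ge(1+\epsilon)|B|\ln Q\qquad\text{for all }B\subseteq A .
\end{equation}
Let $\Lambda$ be the union of all stable sets. Algorithm~\ref{alg} is run on every tested block.

\begin{algorithm}[ht]
\caption{Decoding one block}
\label{alg}
\textbf{Input:} The outcomes of the $L$ segments.\\
\textbf{Output:} At most $Q$ items, which are added to $\Ls$.
\begin{algorithmic}[1]
\STATE For each $l\in[L]$, compute the set $\Lambda_l$ of segment $l$.
\FOR{each $(\alpha,\mathbf z)\in\Omega$}
\FOR{$l=1$ \TO $L$}
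\STATE If $\Lambda_l$ has exactly one symbol $(\alpha,\mathbf z')$ with tag $\alpha$, set $\mathbf c_l=\mathbf z'\oplus\mathbf z$. Otherwise set $\mathbf c_l=\mathbf 0$.
\ENDFOR
\STATE Remove the padding from $(\mathbf c_1,\dots,\mathbf c_L)$ and run the decoder of Lemma~\ref{lem:code} for $O(\kappa)$ steps.
\STATE If it returns some $x<n'$, output the item at position $(x,\alpha,\mathbf z)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For fixed $K$ and $b$, each $\Lambda_l$ is computed in constant time. A block thus takes time $O(\ln M)$, which is linear in its number of tests. The list has at most $QN/n=O(N/M)$ items. Hence the scheme is efficient whenever plans are assigned to blocks periodically.

\subsection{Analysis of a random segment}

Fix a tested block and a set $A\subseteq\G$ of size $k$, where $1\le k\le k_0$. In this subsection we condition on $A$ being the set of defective items in the block, and we choose one of its segments uniformly at random. Then $\mathcal B$ is distributed as the random matrix above. Independently of $\mathcal B$, the classes are uniformly random disjoint $n'$-sets whose union meets $\G$ in $A$.

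\begin{lemma}
\label{lem:few}
There is $\ell_0$, independent of $b$ and $N$, such that typically $\mathcal B$ gives $|\Lambda|\le\ell_0$ for all $\mathbf y\in\{0,1\}^h$.
\end{lemma}

\begin{proof}
Fix $\mathbf y$, sets $B\subseteq S\subseteq\Omega$ with $|S|\le k_0$, and the columns outside $B$. Consider the tables that assign a probability of a positive outcome to each type and each pattern on $S$. The largest likelihood of $\mathbf y$ under such a table is $e^{-\hat H(S)}$. It is attained by a table of fractions with denominators at most $h$. There are at most $(h+1)^{c_0}$ of these, where $c_0=2v2^{k_0}$.

The rows are independent. So, for a fixed table, the expectation of the likelihood over the columns $B$ is the likelihood under an averaged table on $S\setminus B$. This is at most $e^{-\hat H(S\setminus B)}$. Hence $\E\,e^{\hat H(S\setminus B)-\hat H(S)}\le(h+1)^{c_0}$, and
\begin{equation}
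\label{eq:tail}
\Pr\big(\hat H(S\setminus B)-\hat H(S)\ge(1+\epsilon)|B|\ln Q\big)\le(h+1)^{c_0}Q^{-(1+\epsilon)|B|}.
\end{equation}

We have $h\le h_0\ln Q$ for some $h_0$ independent of $b$. Take an integer $J>h_0/\epsilon$ and set $\ell_0=k_0J$. If $|\Lambda|>\ell_0$, there are stable sets $S_1,\dots,S_J$ such that each $B_i=S_i\setminus(S_1\cup\dots\cup S_{i-1})$ is nonempty. Given the earlier sets, there are at most $2^{\ell_0}$ choices for $S_i\setminus B_i$, at most $k_0$ choices for $|B_i|$, and at most $Q^{|B_i|}$ choices for $B_i$. Apply Eq.~\eqref{eq:tail} successively to $B_1,\dots,B_J$ and take a union bound, also over $\mathbf y$. The probability that $|\Lambda|>\ell_0$ for some $\mathbf y$ is at most
\[
Q^{h_0}\big(2^{\ell_0}k_0(h+1)^{c_0}Q^{-\epsilon}\big)^J,
\]
which tends to $0$ as $b\to\infty$.
\end{proof}

We say that $j\in A$ is \emph{caught} in a segment if its symbol belongs to $\Lambda$.

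\begin{lemma}
\label{lem:link}
For $j\in A$, we have $\Pr(j\notin\Ls)\le(3/\delta_0)\Pr(j\text{ is not caught})+\os$.
\end{lemma}

\begin{proof}
Renaming the symbols, in the classes and in $\mathcal B$ simultaneously, preserves their joint distribution and all pools, and it renames $\Lambda$ in the same way. Condition on the symbol $\omega$ of $j$, on $\omega\in\Lambda$, and on $|\Lambda|$. By this symmetry, $\Lambda\setminus\{\omega\}$ is a uniformly random subset of $\Omega\setminus\{\omega\}$ of its size. At most a fraction $1/b$ of the other symbols have the tag of $j$. By Lemma~\ref{lem:few}, the probability that $j$ is caught and another symbol of $\Lambda$ has its tag is at most $\ell_0/b+\os=\os$.

Let $(x,\alpha,\mathbf z)$ be the position of $j$. In the iteration $(\alpha,\mathbf z)$ of Algorithm~\ref{alg}, the expected fraction of indices $l$ with $\mathbf c_l\ne\Enc(x)_l$ is therefore at most $\Pr(j\text{ is not caught})+\os$. Since $Lb\le3\kappa$ for large $N$, the decoder returns $x$ whenever this fraction is at most $\delta_0/3$. Markov's inequality finishes the proof.
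\end{proof}

With probability at least $1-k_0^2/Q=1-\os$, the items of $A$ have distinct symbols. We now condition on such symbols and identify $A$ with them. For $T\subseteq A$, consider a row of type $i$ whose ones among the columns $A$ are exactly at $T$. Let $\phi_i(T)$ be the probability, given the classes, that its outcome is positive. Its pool has size $m=n'(|T|+\mu)$, where $\mu\sim\mathrm{Bin}(Q-k,p_i)$, and the non-defective part of the pool is uniformly random. Hence
\begin{equation}
\label{eq:mean}
\bar\phi_i(T):=\E\,\phi_i(T)=\E_\mu\bar F_m(T).
\end{equation}
Typically $(1-3/K)u_i\le m/M\le u_i$. Left-continuity of the profile then gives
\begin{equation}
\label{eq:rates}
\bar\phi_i(\emptyset)\le\theta_0(u_i)+\os,\qquad
\bar\phi_i(T)\ge1-\theta_1(u_i)-\os\quad(T\ne\emptyset),
\end{equation}
where the first bound holds in both models and the second in the uniform model.

Given the classes, let $(X^i,Y^i)$ be the pattern on $A$ and the outcome of a row of type $i$. For $S\subseteq A$, put $H(S)=\sum_ih_iH(Y^i\mid X^i_S)$. This is a function of the classes.

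\begin{lemma}
\label{lem:conc}
For all $i$ and $T\subseteq A$, we have $\E|\phi_i(T)-\bar\phi_i(T)|=\os$. Moreover, typically $|\hat H(S)-H(S)|\le\os\ln Q$ for all $S\subseteq A$.
\end{lemma}

\begin{proof}
Fix $\mu\ge1$. Let $\phi^\mu$ be the mean of $F$ over the pools made of the classes of $T$ and $\mu$ classes without defective items. Its variance is the covariance of $F(T\cup P)$ and $F(T\cup P')$, where $P$ and $P'$ are the non-defective parts of two independently chosen such pools. Given the two choices of columns, $(P,P')$ is a uniform pair of sets of non-defective items with a prescribed intersection size. We have $|P|=|P'|\ge n'\mu$ and $\E|P\cap P'|\le n'(k_0+\mu^2/(Q-k))$. Lemma~\ref{lem:cov} gives
\[
\mathrm{Var}(\phi^\mu)\le\frac{k_0}{\mu}+\frac{\mu}{Q-k}+\frac{n}{N-d-n}.
\]
Typically $p_iQ/2\le\mu\le2p_iQ$, and then the right side is $\os$. Since $\phi_i(T)=\E_\mu\phi^\mu$, the triangle inequality proves the first claim.

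Given the classes, the rows of one type, together with their outcomes, are independent and identically distributed. For fixed $K$, the pair $(X^i,Y^i)$ takes boundedly many values, $h/\ln Q$ is bounded, and every nonzero $h_i$ tends to infinity with $b$. The second claim follows from Chebyshev's inequality and the uniform continuity of conditional entropy on a fixed alphabet.
\end{proof}

\subsection{Decoding a block with one defective item}

For $j\in\G$, let $s_{ji}$ be the value of $\bar\phi_i(\{j\})$ when $A=\{j\}$. This number does not depend on the block or on its plan. Averaging Eq.~\eqref{eq:mean} over $j$ and using Eq.~\eqref{eq:av}, we get
\begin{equation}
\label{eq:savg}
\frac1d\sum_{j\in\G}s_{ji}\ge1-\theta_1(u_i)-\os .
\end{equation}

\begin{lemma}
\label{lem:one}
In the average model, suppose that $\sum_ir_iu_iD_+(s_{ji}\|\theta_0(u_i))\ge1$. Given that $j$ is the only defective item in a block with plan $\mathbf r$, typically $j\in\Ls$.
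\end{lemma}

\begin{proof}
Put $q_i=(1-p_i)\phi_i(\emptyset)+p_i\phi_i(\{j\})$. Then
\[
H(\emptyset)-H(\{j\})=\sum_ih_iI(X^i;Y^i)\ge\sum_ih_ip_iD_+(\phi_i(\{j\})\|q_i).
\]
By Lemma~\ref{lem:conc} and Eq.~\eqref{eq:rates}, typically $q_i\le\theta_0(u_i)+\os$ and $\phi_i(\{j\})\ge s_{ji}-\os$. Also $Kp_i=u_i+\os$. So typically
$\hat H(\emptyset)-\hat H(\{j\})\ge(1+3\epsilon-\os)\ln Q$.
Then $\{j\}$ is stable, and Lemma~\ref{lem:link} applies.
\end{proof}

\subsection{Decoding a block with many defective items}

\begin{lemma}
\label{lem:many}
In the uniform model, let $\lambda>0$. Use one size $u$ with $C(u)>0$ and a plan with $r_1\ge1/C(u)$. Let $j$ be a uniformly random defective item. Given that $j$ lies in a block with this plan, typically $j\in\Ls$.
\end{lemma}

\begin{proof}
We omit the type and the argument $u$ of the profile. The number of other defective items in the block of $j$ is hypergeometric with mean $\lambda K+o(1)$. So typically the set $A$ of defective items in the block has size $k$ with $|k-\lambda K|\le K^{2/3}$. Condition on such a set. Then $j$ is uniform in $A$. By Lemma~\ref{lem:link}, it suffices to show that typically all but $\os k$ items of $A$ are caught.

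Put $\tilde\phi(\emptyset)=\min(\phi(\emptyset),\theta_0)$, and $\tilde\phi(T)=\max(\phi(T),1-\theta_1)$ for $T\ne\emptyset$. Let $\tilde Y$ be the outcome generated by $\tilde\phi$, and let $\Delta=\E_X|\phi(X)-\tilde\phi(X)|$. By Lemma~\ref{lem:conc} and Eq.~\eqref{eq:rates}, typically $\Delta=\os$. We can couple $Y$ and $\tilde Y$ so that they differ with probability $\Delta$. Hence, for all $S\subseteq A$,
\begin{equation}
\label{eq:clip}
|H(Y\mid X_S)-H(\tilde Y\mid X_S)|\le H_2(\Delta).
\end{equation}

Define $\nu$ by $e^{-\nu}=(1-p)^k$, so that $\nu=\lambda u+\os$. Let $\emptyset\ne B\subseteq A$ and $\beta=|B|/k$. The event $X_{A\setminus B}=\mathbf 0$ has probability $e^{-\nu(1-\beta)}$. On this event, the channel from the OR of $X_B$ to $\tilde Y$ is positive with probabilities $q_0\le\theta_0$ and $q_1\ge1-\theta_1$. The affine map taking $(q_0,q_1)$ to $(\theta_0,1-\theta_1)$ has slope in $[0,1]$ and maps $[0,1]$ into itself. So the channel with rates $(\theta_0,\theta_1)$ is a degraded version of this one, and data processing gives
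\[
I(X_B;\tilde Y\mid X_{A\setminus B})\ge\Psi(\beta):=e^{-\nu(1-\beta)}I_u(1-e^{-\nu\beta}).
\]
With $s=1-\theta_1$ and $\xi=e^{-\nu\beta}$, differentiation gives
\[
\Psi'(\beta)=\nu e^{-\nu}\cdot\frac{D(s\,\|\,s-\xi(s-\theta_0))}{\xi}.
\]
The numerator is convex in $\xi$ and vanishes at $\xi=0$, so the quotient is nondecreasing in $\xi$. Thus $\Psi$ is concave. As $\Psi(0)=0$, we get $\Psi(\beta)\ge\beta\Psi(1)=\beta(\lambda C(u)+\os)$. Combine this with Eq.~\eqref{eq:clip}, Lemma~\ref{lem:conc}, and the definition of $h$. Typically,
\begin{equation}
\label{eq:allB}
\hat H(A\setminus B)-\hat H(A)\ge\big((1+3\epsilon)|B|-\os k\big)\ln Q\qquad\text{for all }B\subseteq A .
\end{equation}

Let $S$ minimize $\hat H(S)+(1+\epsilon)|S|\ln Q$ over $S\subseteq A$. Comparing $S$ with its subsets shows that $S$ is stable, so its items are caught. Comparing $S$ with $A$ gives $\hat H(S)-\hat H(A)\le(1+\epsilon)|A\setminus S|\ln Q$. By Eq.~\eqref{eq:allB} with $B=A\setminus S$, we conclude that $2\epsilon|A\setminus S|\le\os k$.
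\end{proof}

\section{Main results}
\label{sec:main}

All theorems assume Eq.~\eqref{eq:regime}. Hidden constants may depend on the profile, $\lambda$, $\rho$, and $c_1$.

\subsection{The optimal cost in the average model}

\begin{theorem}
\label{thm:av}
Let the profile be fading, $d\to\infty$, $\lambda=0$, and $0<\rho<\rho^*$. Then
\[
t_{\rm av}(\rho)=(c(\rho)+o(1))\,\frac NM\ln M .
\]
For every $c_1>c(\rho)$ there are efficient schemes that have recall at least $\rho$ and at most $c_1\tau$ tests for all large $N$. The lower bound $t_{\rm av}(\rho)\ge(c(\rho)-o(1))\tau$ also holds for $\lambda>0$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
By Lemma~\ref{lem:c}, there are $\rho'>\rho$ and a function $\psi=\sum_iw_i\sigma_{u_i}-a$, admissible for $\rho'$, with $\int\psi_+<c_1$. We use the sizes $u_i$. Define the \emph{score} of $j\in\G$ by $\zeta_j=\sum_iw_is_{ji}-a$. Then $\zeta_j\le\psi(0)\le1$. By Eq.~\eqref{eq:savg}, the mean score is at least $\rho'-\os$. For each level $\zeta>0$ we construct a plan that finds the items with score above $\zeta$.

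If $\zeta\ge\psi(0)$, take plan $\mathbf 0$ and set $r(\zeta)=0$. Otherwise set $r(\zeta)=\sup\{r:\psi(r)>\zeta\}$. This number is positive and finite, and $\psi(r(\zeta))=\zeta$. Write $\sigma_i=\sigma_{u_i}(r(\zeta))$ and $D_i(s)=D_+(s\|\theta_0(u_i))$. The set $\mathbb I=\{i:\sigma_i<1\}$ is nonempty because $\zeta<\psi(0)$. For $i\in\mathbb I$ we have $u_iD_i(\sigma_i)=1/r(\zeta)$ and $0<D_i'(\sigma_i)<\infty$. The plan of level $\zeta$ is
\[
r_i=\frac{\xi w_i}{u_iD_i'(\sigma_i)}\quad(i\in\mathbb I),\qquad r_i=0\quad(i\notin\mathbb I),
\]
where $\xi>0$ is chosen so that $|\mathbf r|=r(\zeta)$. Each $D_i$ is convex, and $s_{ji}\le1=\sigma_i$ for $i\notin\mathbb I$. Therefore
\[
\sum_ir_iu_iD_i(s_{ji})\ \ge\ 1+\xi\sum_{i\in\mathbb I}w_i(s_{ji}-\sigma_i)\ \ge\ 1+\xi(\zeta_j-\zeta).
\]
So Lemma~\ref{lem:one} applies whenever $\zeta_j>\zeta$.

Choose an integer $J>1/(\rho'-\rho)$, and assign the plans of levels $1/J,2/J,\dots,1$ to the blocks cyclically. The function $r(\zeta)$ is nonincreasing, so
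\[
\bar r\le\int_0^1r(\zeta)\,d\zeta+o(1)=\int_0^\infty\psi(r)_+\,dr+o(1).
\]
At least $J\zeta_j-1$ levels are below $\zeta_j$. The position of $j$ is uniform, and $j$ shares its block with another defective item with probability $O(dn/N)=o(1)$. Hence $\Pr(j\in\Ls)\ge\zeta_j-1/J-\os$, and the recall is at least $\rho'-1/J-\os$. Take $\epsilon$ small and then $K$ and $b$ large. The recall is then at least $\rho$, and $t\le c_1\tau$ by Eq.~\eqref{eq:t}. The list adds only $o(\tau)$ to the cost.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $\lambda$ be arbitrary. Suppose that for infinitely many $N$ some scheme has recall at least $\rho$ and cost at most $c_1\tau$. We show that $c_1\ge c(\rho)$.

\emph{Step 1: depths.} Fix $0<\eta<\rho/3$. Choose $U$ with $\gamma(u)\le\eta$ for $u>U$, and let $\mathbb U=\{m/M:m=1,\dots,\lfloor UM\rfloor\}$. The \emph{depth} of item $x$ is
\[
r_x=\frac1{\ln M}\sum_{\text{tests }P\ni x}\frac M{|P|}.
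\]
The mean depth is at most $t/\tau\le c_1$. Let $g(r)=\Pr((1+\eta)r_X\ge r)$, where $X$ is a uniformly random item and the probability is also over the matrix. Then $g$ is nonincreasing, $g(0)=1$, and $\int_0^\infty g\le(1+\eta)c_1$. We claim that, for large $N$, every random variable $R\ge0$ with finitely many values satisfies
\begin{equation}
\label{eq:claim}
\E\,\sigma_u(R)\ge1-\theta_1(u)\ \text{ for all }u\in\mathbb U
\quad\Longrightarrow\quad\E\,g(R)\ge\rho-3\eta .
\end{equation}

\emph{Step 2: a hard instance.} Place $d$ labeled defective items uniformly at random. Give \emph{rank} $0$ to $\lceil\eta d\rceil$ of them. Give ranks $R_j$ to the other $d'$ so that, for every $x\ge0$, exactly $\lceil d'\Pr(R\le x)\rceil$ of these ranks are at most $x$. Every nonincreasing function $f$ with values in $[0,1]$ then satisfies
\begin{equation}
\label{eq:round}
\E f(R)\le\frac1{d'}\sum_jf(R_j)\le\E f(R)+\frac1{d'} .
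\end{equation}
Let $P$ be a nonempty pool of size $uM$. If $u\le U$, set $F(P)=\sigma_u(R_P)$, where $R_P$ is the least rank in $P$, or $\infty$ if $P$ has no defective item. If $u>U$, set $F(P)=1$ if $P$ contains an item of rank $0$, and $F(P)=\theta_0(u)$ otherwise. This instance satisfies Eq.~\eqref{eq:av}, by Eq.~\eqref{eq:round} for $u\le U$ and by Eq.~\eqref{eq:gamma} for $u>U$.

\emph{Step 3: an item is rarely found unless its depth reaches its rank.} Fix a defective item $j$ with $R_j>0$, and let $X$ be its location. Let $\Pr_0$ be the distribution in which all locations are drawn as before, but the assay treats $j$ as non-defective. Under $\Pr_0$, the list is independent of $X$ given the other locations. So $\Pr_0(X\in\Ls)\le\ell/(N-d)$.

Given the matrix and all locations, let $Z$ be the log-likelihood ratio of the true outcome distribution to that under $\Pr_0$. It is a sum of independent terms, one for each test that contains $X$ and has size $uM\le UM$. Such a test is positive with some probability $q\ge\theta_0(u)$ under $\Pr_0$, and with probability $s=\max(q,\sigma_u(R_j))$ in truth. The mean of its term is
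\[
D_+(\sigma_u(R_j)\|q)\le D(\sigma_u(R_j)\|\theta_0(u))\le\frac1{uR_j}.
\]
The variance is $0$ if $s=1$. Otherwise it is at most $(1-s)\ln^2\big(\theta_{\min}(1-s)\big)$, which is bounded. There are at most $Ur_X\ln M$ terms.

Outside an event of probability at most $g(R_j)+\eta$, we have both $(1+\eta)r_X<R_j$ and $r_X\le c_1/\eta$. In that case $Z$ has mean at most $(\ln M)/(1+\eta)$ and variance $O(\ln M)$. By Chebyshev's inequality, $Z\le(1-\eta/2)\ln M$ with probability $1-o(1)$. A change of measure now gives
\[
\Pr(X\in\Ls)\le g(R_j)+\eta+o(1)+M^{1-\eta/2}\frac{c_1\tau}{N-d}=g(R_j)+\eta+o(1),
\]
uniformly in the ranks. For $R_j=0$ this bound is trivial. Summing over $j$ and using Eq.~\eqref{eq:round}, we get $\rho\le\E\,g(R)+2\eta+o(1)$. This proves Eq.~\eqref{eq:claim}.

\emph{Step 4: duality.} Fix a large $N$, and minimize $\E\,g(R)$ over the distributions satisfying the hypothesis of Eq.~\eqref{eq:claim}. This is a convex program with finitely many linear constraints. They hold strictly for $R=0$, since $\theta_1>0$. By Lagrange duality, there are $w_u\ge0$ such that
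\[
g(r)-\sum_{u\in\mathbb U}w_u\big(\sigma_u(r)-1+\theta_1(u)\big)\ge\rho-3\eta\qquad\text{for all }r\ge0 .
\]
Put $a=\sum_uw_u(1-\theta_1(u))-(\rho-3\eta)$ and $\psi=\sum_uw_u\sigma_u-a$. Then $\psi\le g$, and in particular $\psi(0)\le1$. So $\psi$ is admissible for $\rho-3\eta$, and
\[
c(\rho-3\eta)\le\int_0^\infty g(r)\,dr\le(1+\eta)c_1 .
\]
Letting $\eta\to0$ and using Lemma~\ref{lem:c} gives $c(\rho)\le c_1$.
\end{proof}

\subsection{The limit on recall and adaptive schemes}

\begin{theorem}
\label{thm:order}
Let the profile be fading, $d\to\infty$, and $\lambda\in[0,\infty)$. The following hold in the average model.
\begin{enumerate}[(i)]
\item If $0<\rho<\rho^*$, a non-adaptive scheme with $O(\tau)$ tests, $O(\tau)$ decoding time, and $\ell=O(N/M)$ has recall at least $\rho$.
\item If $\rho>0$, every adaptive scheme with recall at least $\rho$ has $\ell=\Omega(N/M)$ and cost $\Omega(\tau)$.
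\item If $\rho>\rho^*$, every adaptive scheme with recall at least $\rho$ has $\ell\ge(\rho-\rho^*-o(1))N$, however many tests it uses.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $u$ and $z\in(\theta_0(u),1)$ with $1-\theta_1(u)/(1-z)>\rho$. Give every block the plan $r_1=1/(uD(z\|\theta_0(u)))$. Apply Markov's inequality to the numbers $1-s_{j1}$, using Eq.~\eqref{eq:savg}. It shows that a fraction at least $1-\theta_1(u)/(1-z)-\os$ of the defective items have $s_{j1}\ge z$. Each of them is the only defective item in its block with probability $e^{-\lambda K}+o(1)$. For suitable fixed $K$ and $b$, Lemma~\ref{lem:one} shows that it is listed with probability at least $e^{-\lambda K}/3$. Repeat the scheme with a sufficiently large constant number of independent shuffles and join the lists.

(ii) Choose $U$ with $\gamma(u)\le\rho/3$ for $u>U$. Let $\G_0$ be a random set of $\lceil\rho d/3\rceil$ items. Let $\Hs$ be a random set of
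\[
k=d-|\G_0|+\lfloor\theta_{\min}N/(2UM)\rfloor=\Theta(N/M)
\]
other items. Let $\G$ consist of $\G_0$ and $d-|\G_0|$ random items of $\Hs$. A pool of size at most $UM$ is positive iff it meets $\G_0\cup\Hs$. A larger pool $P$ has $F(P)=1$ if it meets $\G_0$, and $F(P)=\theta_0(|P|/M)$ otherwise. The false positive rate of the smaller pools is at most $\theta_{\min}N/(2(N-d))\le\theta_{\min}$. Together with Eq.~\eqref{eq:gamma}, this gives Eq.~\eqref{eq:av}.

For large $d$, the list contains in expectation at least a fraction $\rho/2$ of $\G\setminus\G_0$. The outcomes do not depend on which items of $\Hs$ are defective. Hence $\E|\Ls\cap\Hs|\ge\rho k/2$, and so $\ell=\Omega(N/M)$. If $\ell\le\tau$, Lemma~\ref{lem:fano}, applied given $\G_0$, yields
\[
t\ln2\ge I(\Hs;\Ls\mid\G_0)\ge(\rho/2-o(1))\,k\ln M=\Omega(\tau).
\]

(iii) Let $\G$ be random, and let $\G_0$ consist of $\lceil\rho^*d\rceil$ random items of $\G$. Set $F(P)=1$ if $P$ meets $\G_0$, and $F(P)=\theta_0(|P|/M)$ otherwise. Eq.~\eqref{eq:av} holds by Eq.~\eqref{eq:gamma}. Given $\G_0$, the list is independent of $\G\setminus\G_0$. Thus $\rho\le\rho^*+1/d+\ell/(N-d)$.
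\end{proof}

Part (ii) shows that $c(\rho)>0$ in Theorem~\ref{thm:av}, and that the list size there has optimal order.

Randomization is also necessary in the average model, at least when $\inf\theta_1>0$. Take a fixed matrix with cost $o(N)$, and choose $\G$ at random among the items that are never tested alone. Let the assay be negative on the $t$ tested pools and correct on all others. For each size, the false negative rate is at most $t/(N-d)=o(1)$. All outcomes are negative, so the recall is $o(1)$.

\subsection{The optimal cost in the uniform model}

\begin{theorem}
\label{thm:un}
Let $\lambda\in[0,\infty)$ and $0<\rho<1$. Let the profile, fading or not, have $C\in(0,\infty]$. Then
\[
t_{\rm un}(\rho)=\left(\frac\rho C+o(1)\right)\frac NM\ln M .
\]
The lower bound already holds for independent noise with rates $\theta_0(m/M)$ and $\theta_1(m/M)$. For every $c_1>\rho/C$ there are efficient schemes that have recall at least $\rho$ and at most $c_1\tau$ tests for all large $N$.

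Moreover, for $0<\delta\le1/2$, a list of $O((N/M)\ln(d/\delta))$ items that contains all defective items with probability at least $1-\delta$ can be found with $O(\tau\ln(d/\delta))$ non-adaptive tests and as much time.
\end{theorem}

\begin{proof}
Choose $u$, a rational $\rho'\in(\rho,1)$, and $r_1>1/C(u)$ with $\rho'r_1<c_1$. Give this plan to a fraction $\rho'$ of the blocks, and plan $\mathbf 0$ to the others. If $\lambda>0$, Lemma~\ref{lem:many} gives recall $\rho'-\os$. If $\lambda=0$, Eq.~\eqref{eq:rates} shows that every defective item satisfies the hypothesis of Lemma~\ref{lem:one}. It is also alone in its block with probability $1-o(1)$, so the recall is again $\rho'-\os$. Eq.~\eqref{eq:t} gives $t\le c_1\tau$ for small $\epsilon$ and large $K$ and $b$.

For the lower bound, we may assume $C<\infty$ and $\ell=O(\tau)$. Let $\G$ be uniformly random and let the noise be independent. Let $\pi_m$ be the probability that a given pool of size $m$ meets $\G$. Lemma~\ref{lem:fano} and the independence of the outcomes given $\G$ and the matrix yield
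\[
(\rho-o(1))\,d\ln M\le I(\G;\Ls)\le t\max_mI_{m/M}(\pi_m).
\]
It remains to bound the maximum by $(dM/N)(C+o(1))$. If $\lambda=0$, this follows from $I_u(x)\le xD(1-\theta_1(u)\|\theta_0(u))$ and $\pi_m\le dm/N$. If $\lambda>0$, then $\pi_m=1-e^{-\lambda m/M}+o(1)$ uniformly in $m$. The functions $I_u$ are uniformly equicontinuous, so the maximum is at most $\lambda C+o(1)$, as required.

For the last statement, use the scheme in the proof of Theorem~\ref{thm:order}(i) with $\theta_0(u)<z<1-\theta_1(u)$. By Eq.~\eqref{eq:rates}, every defective item has $s_{j1}\ge z$, and so it is listed with probability at least $e^{-\lambda K}/3$. Take $O(\ln(d/\delta))$ independent shuffles and apply a union bound.
\end{proof}

\section{Evaluations}
\label{sec:eval}

\subsection{Overview}

Table~\ref{tbl:cmp} compares the results with earlier ones. The noise and the output differ between rows, so the numbers of tests alone do not rank the schemes.

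For constant rates and $\lambda>0$, the bound of Theorem~\ref{thm:un} is $(\rho+o(1))\,d\ln(N/d)/\mathrm{Cap}$. As $\rho\to1$, this is the number of tests in~\cite{coja}. We obtain it without independence and with linear decoding time. On the other hand, we output a list of $O(d)$ items, whereas~\cite{coja} makes only $o(d)$ errors.

\begin{table}[ht]
\centering
\caption{Comparison with earlier schemes. Here $\epsilon>0$ is any constant.}
\label{tbl:cmp}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|l|l|l|l|l|}
\hline
Scheme & Noise & Output & Tests $t$ & Decoding & Construction\\
\hline
\cite{bui} & independent, size-dependent & exact & $O(d^2\log^3N\log(d\log N/\delta))$ & $O(t)$ & nonrandom\\
\cite{cai} & independent & $\epsilon d$ errors & $O(d\log N)$ & $O(t)$ & random\\
\cite{coja} & independent & $\epsilon d$ errors & $(1+\epsilon)d\ln(N/d)/\mathrm{Cap}$ & $\mathrm{poly}(N)$ & random\\
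\cite{cheraghchi} & adversarial, $O(t/d)$ false negatives & list, recall $1$ & $O(d\log N)$ & $O(tN)$ & random\\
\hline
Theorem~\ref{thm:av} & average model, $\lambda=0$ & list, recall $\rho<\rho^*$ & $(c(\rho)+\epsilon)\tau$ & $O(t)$ & one shuffle\\
Theorem~\ref{thm:un} & uniform model & list, recall $\rho<1$ & $(\rho/C+\epsilon)\tau$ & $O(t)$ & one shuffle\\
\hline
\end{tabular}}
\end{table}

\subsection{Parameter settings}

We evaluate the constants for an assay that has been validated on pools of at most $M$ items. The \emph{step profile} has constant rates $\theta_0,\theta_1>0$ with $\theta_0+\theta_1<1$ for $u\le1$, and the uninformative rates $\theta_0$ and $1-\theta_0$ for $u>1$. Here $\rho^*=1-\theta_1/(1-\theta_0)$. Thus the fraction of defective items that may remain hidden is the negative likelihood ratio of the assay.

\subsection{Number of tests}

\begin{corollary}
\label{cor:step}
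For the step profile and $0<\rho<\rho^*$, put $z_\rho=1-\theta_1/(1-\rho)$. Then
\begin{equation}
\label{eq:step}
c(\rho)=\min_{\theta_0<z\le z_\rho}\ \frac{\rho}{1-\theta_1-z}\int_z^1\frac{ds}{D(s\|\theta_0)} .
\end{equation}
If $d\to\infty$, a scheme whose matrix has constant row and column weight needs cost at least $(1/D(z_\rho\|\theta_0)-o(1))\tau$ for recall $\rho$ in the average model. As $\rho\to\rho^*$, these two constants are $\Theta((\rho^*-\rho)^{-1})$ and $\Theta((\rho^*-\rho)^{-2})$, respectively.
\end{corollary}

\begin{proof}
In an admissible $\psi$, replace $\sigma_u$ by $\sigma_1$ if $u<1$, and by the constant $\theta_0$ if $u>1$. This keeps $\psi$ admissible and does not increase it. So we may take $\psi=w(\sigma_1-z)$. The constraints are $w(1-z)\le1$ and $w(1-\theta_1-z)\ge\rho$. They can be met iff $z\le z_\rho$, and the best weight is $w=\rho/(1-\theta_1-z)$. Now Eq.~\eqref{eq:layer} gives Eq.~\eqref{eq:step}.

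Suppose that a scheme of constant row and column weight has cost at most $c_1\tau$, where $c_1<r_0<1/D(z_\rho\|\theta_0)$. All depths are equal, so they are at most $c_1$. Thus $g(r_0)=0$ for small $\eta$. We have $\sigma_1(r_0)>z_\rho$ and $\rho+(1-\rho)z_\rho=1-\theta_1$. Hence some $x\in(0,\rho)$ satisfies $x+(1-x)\sigma_1(r_0)\ge1-\theta_1$. Let $R=0$ with probability $x$, and $R=r_0$ otherwise. Then $R$ satisfies the hypothesis of Eq.~\eqref{eq:claim} and $\E\,g(R)=x$. This is a contradiction for small $\eta$.

The last statement follows from $D(s\|\theta_0)=\Theta((s-\theta_0)^2)$ and $z_\rho-\theta_0=\Theta(\rho^*-\rho)$.
\end{proof}

Table~\ref{tbl:num} evaluates the formulas for $(\theta_0,\theta_1)=(0.2,0.1)$, the noisiest setting in~\cite{bui}. In this case $\rho^*=0.875$. The entries are asymptotic constants, not simulation results.

\begin{table}[ht]
\centering
\caption{Cost divided by $(N/M)\ln M$ for the step profile and $\lambda=0$.}
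\label{tbl:num}
\begin{tabular}{|l|c|c|c|c|}
\hline
Recall $\rho$ & 0.50 & 0.75 & 0.80 & 0.85\\
\hline
Independent noise or uniform model & 0.44 & 0.65 & 0.70 & 0.74\\
Average model & 0.80 & 1.33 & 1.75 & 3.69\\
Average model, constant weights (lower bound) & 1.20 & 2.62 & 4.48 & 20.5\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}

We have studied NAGT when errors may depend on the contents of a pool and only their average rates are known for each size. For fading profiles and $d\to\infty$, these averages determine the limit $\rho^*$ on the recall and the order of the optimal cost. When also $dM/N\to0$, we determined the leading constant. In the uniform model, the leading constant is that of independent noise for every finite $\lambda$. Both constants are approached with linear decoding time. Since our schemes shuffle the items, they do not settle the question in~\cite{bui} about $O(d^2\log N)$ tests and time if the matrix must be entirely nonrandom. The main problem left open here is the leading constant in the average model when $\lambda>0$.

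\appendix
\section{Proofs of Lemmas~\ref{lem:cov} and~\ref{lem:fano}}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
The case $m_0=m$ is trivial, so let $m_0<m$. We use two spectra from the Johnson scheme~\cite{gm}.
\begin{itemize}
\item The Kneser graph on the $k$-subsets of an $n$-set, $2k\le n$, has eigenvalues $(-1)^i\binom{n-k-i}{k-i}$ for $0\le i\le k$. After division by the degree, those with $i\ge1$ are at most $k/(n-k)$ in absolute value.
\item If $\mathcal W$ is the inclusion matrix of $m_0$-subsets versus $m$-subsets of an $N'$-set, the nonzero eigenvalues of $\mathcal W^T\mathcal W$ are $\binom{m-i}{m_0-i}\binom{N'-m_0-i}{m-m_0}$ for $0\le i\le m_0$. After division by the largest, those with $i\ge1$ are at most $m_0/m$.
\end{itemize}
In both cases $i=0$ corresponds to the constant functions. Let $S=P\cap P'$. Then
\[
\mathrm{Cov}(f(P),f(P'))=\mathrm{Var}\big(\E[f(P)\mid S]\big)+\E\,\mathrm{Cov}(f(P),f(P')\mid S).
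\]
The set $S$ is a uniform $m_0$-subset of $P$, so the second spectrum bounds the first term by $(m_0/m)\mathrm{Var}(f)$. Given $S$, the pair $(P\setminus S,P'\setminus S)$ is a uniform edge of the Kneser graph with $n=N'-m_0$ and $k=m-m_0$. The first spectrum bounds the second term by $(m-m_0)/(N'-m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fano}]
Let $Z=|\Hs\cap\Ls|$. Given $\Ls$ and $Z$, the number of possible sets $\Hs$ is at most
\[
\frac{\ell^Z(N')^{k-Z}}{Z!\,(k-Z)!}\le\frac{(2N')^k}{k!}\left(\frac\ell{N'}\right)^Z .
\]
Since $Z$ takes at most $k+1$ values,
\[
H(\Hs\mid\Ls)\le\ln(k+1)+\ln\frac{(2N')^k}{k!}-\E Z\cdot\ln\frac{N'}\ell .
\]
Also $H(\Hs)=\ln\binom{N'}k\ge\ln\big((N'/2)^k/k!\big)$. Subtracting, and using $k\ln4+\ln(k+1)\le3k$, proves the lemma.
\end{proof}

\end{document}
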